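# The Minimax Bias–Variance Trade-Off of Subsampling Markov Chains for Strongly Log-Concave Regression Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling Markov chain Monte Carlo (MCMC) methods either preserve the posterior exactly or accept a bias in return for speed. We determine, up to constant factors, how much a given bias is worth. We consider strongly log-concave regression posteriors with $n$ observations, $d$ parameters, smooth losses and a well-spread design. The sampler has Taylor control variates of order $k\in\{1,2\}$ at a well-centred point and a budget of $E$ epochs of data reads. The dimension is large, and $n$ and $E$ are at most polynomial in $d$. Among stationary Markov chains on the parameter space with total variation bias at most $\delta$, the minimax mean squared error (MSE) for bounded functions is

$$\mathrm{MSE}^\star(\delta)\asymp\frac1E\,\min\Big\{1,\ \frac dn\min\Big(d,\log\frac{nE}{\delta}\Big)\Big\}^{(k+1)/2},\qquad 0\le\delta\le1 .$$

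The lower bound does not require reversibility. For $k=1$, it holds already for logistic regression with a Gaussian prior. Thus, in the worst case, exact chains need on the order of one epoch per effective sample once $d\ge\sqrt n$. Chains with polynomially small bias need a vanishing fraction of an epoch whenever $d\log d=o(n)$. For sufficiently small polynomial bias, we extend the lower bound to samplers with unlimited memory that evaluate likelihood terms as black boxes in the bulk of the posterior. When $k=2$, this extension requires an upper bound on $n$.

**Keywords:** approximate MCMC; bias–variance trade-off; control variates; minimax lower bounds; subsampling

**MSC:** 62F15; 65C05; 62C20

## 1. Introduction

An iteration of the Metropolis–Hastings (MH) algorithm uses all $n$ observations, which makes it expensive on large data sets. Subsampling methods read only a few observations per iteration, usually with the help of control variates [1]. They form two families. Approximate methods change the stationary distribution and try to keep the change small [2,3]. Exact methods use bounds on the individual likelihood terms to keep the posterior invariant [4–8]. Whether a bias is worth accepting is a basic question in this area.

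General perturbation arguments show that a biased chain can outperform a given exact chain on a finite budget [9,10]. Liu [11] made this comparison explicit for subsampling MH by bounding the MSE in terms of the subsample size $m$, the data size $n$ and the number of epochs $E$. Minimizing the bound gives $m^\star=O(E^{1/2})$ and an MSE of order $E^{-1/2}$. With an idealized second-order control variate, the bound becomes $O(n^{-1}E^{-1/2})$, which can be smaller than the error of full-data MH. That paper closes by asking for the scaling laws of gradient-based methods in high dimension.

Two issues remain. First, minimizing an upper bound for one algorithm does not identify the best achievable error. Second, the relevant competitor is the best *exact subsampling* chain. In fixed dimension, such chains can already work with a bounded number of observations per iteration [5,6,8]. We therefore study how the comparison depends on the dimension.

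Several lower bounds are known. Zhang, Cooper and De Sa [7] bound the batch size of a stateless, exact accept–reject step; biased and stateful methods are outside that theorem. Johndrow, Pillai and Smith [12] give conditions under which subsampling yields little gain. Their applications have fixed dimension, and they measure efficiency by a spectral or pseudo-spectral gap, which need not determine the error of a non-reversible chain. Chen, Chewi, Daskalakis and Rakhlin [13] relate the accuracy of log-concave sampling to the tails of a stochastic gradient oracle. To our knowledge, no earlier result gives the optimal error of subsampling chains jointly in $n$, $d$, $E$ and the permitted bias.

In this study, we determine this error for a class of strongly log-concave regression posteriors, with $n$ and $E$ polynomial in $d$ (Theorem 1). The bias enters only through $\min\{d,\log(nE/\delta)\}$. Consequently, a polynomially small bias is as good as an unrestricted one, while exactness costs a factor of order $(d/\log d)^{(k+1)/2}$ when $n\ge d^2$. The main contribution is a lower bound that is sharp at every bias level and applies directly to the MSE of non-reversible chains. A second lower bound covers black-box samplers with memory.

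The chain that attains the bound has known components. It is a bouncy particle sampler [14] with a Hamiltonian reference flow [15,16], and it tolerates violations of the thinning bound, as in [17]. Its analysis uses the standard test function of hypocoercivity theory [18,19]; see [20,21] for recent full-gradient complexity bounds. The lower bound for Markov chains uses the planting device, in which the parameter is drawn before the data [22].

Section 2 defines the problem, states the scaling law and describes an optimal chain. Section 3 gives the lower bounds and compares approximate and exact samplers. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Minimax Optimization of Subsampling Chains

### 2.1. Regression Posteriors and Subsampling Chains

Consider a regression with covariates $x_i\in\mathbb R^d$, coefficients $\beta$ and an expansion point $\hat\beta$. We use the coordinates $\theta=\sqrt n(\beta-\hat\beta)$ and $a_i=x_i/\sqrt n$. The posterior is

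$$\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=U_0(\theta)+\sum_{i=1}^n\phi_i(a_i\cdot\theta). \tag{1}$$

Here $U_0$ is the negative log-prior, assumed smooth with bounded Hessian. The smooth loss $\phi_i$ incorporates the $i$th response. We call $(a_i,\phi_i)$ a *record*. Fix $k\in\{1,2\}$ and $\kappa\ge1$, and put

$$\tau=d/n,\qquad p=(k+1)/2 .$$

**Assumption 1.** *The design satisfies $|a_i|^2\le\kappa\tau$ for all $i$, and $\sum_ia_ia_i^\top\preceq\kappa I$.*

**Assumption 2.** *Each loss satisfies $|\phi_i''|\le\kappa$. If $k=2$, it also satisfies $|\phi_i'''|\le\kappa$.*

**Assumption 3.** *The posterior is strongly log-concave, with $\nabla^2U\succeq\kappa^{-1}I$.*

**Assumption 4.** *The posterior mean $\mu$ satisfies $|\mu|^2\le\kappa d$ and $|a_i\cdot\mu|\le\kappa|a_i|$ for all $i$.*

Let $\mathcal D_k$ be the class of priors and data sets satisfying Assumptions 1–4. Assumption 1 allows $|x_i|^2$ of order $d$, as for standardized covariates. Counts that treat $|x_i|$ as a constant differ from ours by powers of $d$. For losses whose curvature decays, such as the logistic loss, Assumption 3 requires the prior to supply curvature far from the mode. Assumption 4 says that $\hat\beta$ is well centred. By sub-Gaussian concentration, an average of $\lceil\log n\rceil$ independent posterior draws satisfies it with high probability, after $\kappa$ is enlarged.

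Let $T_i$ be the Taylor polynomial of $\phi_i$ of degree $k$ at $0$. The control variates provide the surrogate

$$V(\theta)=U_0(\theta)+\sum_{i=1}^nT_i(a_i\cdot\theta).$$

A *subsampling chain* is a randomized procedure that maps a state $\theta$ to a new state and halts almost surely on every data set. It knows $U_0$, $V$, the losses $\phi_i$ and the norms $|a_i|$. It may read records adaptively and perform any computation, but it carries only $\theta$ to the next iteration. No particular proposal, acceptance rule or reversibility is required. The algorithm of [11] with a fixed expansion point is of this form, as are those of [2,6–8].

As in [11], the chain starts from an invariant law $\hat\pi$ of its kernel and runs for a prescribed number $K$ of iterations. It estimates $\pi_f=\mathbb E_\pi f$ by

$$\hat\pi_f=\frac1K\sum_{t=1}^Kf(\theta^{(t)}).$$

We call the chain $(E,\delta)$-*admissible* if, for every member of $\mathcal D_k$, the expected total number of reads is at most $nE$ and $\|\hat\pi-\pi\|_{\rm TV}\le\delta$. The computation of $V$ and the initialization are not charged. Our object of study is

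$$\mathrm{MSE}^\star(\delta)=\inf_{(E,\delta)\text{-admissible}}\ \sup_{\mathcal D_k}\ \sup_{\|f\|_\infty\le1}\mathbb E\big[(\hat\pi_f-\pi_f)^2\big]. \tag{2}$$

The choice $\delta=0$ permits only exact chains, and $\delta=1$ imposes no restriction on the bias. We interpret $nE\cdot\mathrm{MSE}^\star(\delta)$ as the number of reads per effective sample.

### 2.2. The Optimal Bias–Variance Trade-Off

Define

$$L=\min\Big\{d,\ \log\frac{nE}\delta\Big\},\qquad \mathcal R(\delta)=\frac1E\min\Big\{1,\frac{dL}n\Big\}^{p}, \tag{3}$$

with $L=d$ when $\delta=0$.

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. Fix $k\in\{1,2\}$, $\kappa\ge\kappa_0$ and $A\ge1$. There are $c,C,d_0>0$, depending only on $\kappa$ and $A$, such that, whenever*

$$d\ge d_0,\qquad 2d\le n\le d^A,\qquad 1\le E\le d^A, \tag{4}$$

*we have*

$$c\,\mathcal R(\delta)\le\mathrm{MSE}^\star(\delta)\le C\,\mathcal R(\delta)\qquad\text{for every }\delta\in[0,1].$$

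No logarithmic factors are hidden in this statement. It combines Theorems 2 and 3 below.

### 2.3. A Chain That Attains the Optimum

Write $r_i(\theta)=(\phi_i-T_i)'(a_i\cdot\theta)$, so that $\nabla U=\nabla V+\sum_ir_ia_i$. Assumption 2 gives

$$|r_i(\theta)|\le\kappa|a_i\cdot\theta|^k,\qquad |r_i(\theta)|\le2\kappa|a_i\cdot\theta|. \tag{5}$$

For a velocity $v\in\mathbb R^d$, put $\lambda_i(\theta,v)=(r_i(\theta)\,a_i\cdot v)_+$. Let $R_i$ be the reflection in the hyperplane orthogonal to $a_i$.

> **Algorithm 1: One iteration of the subsampled bouncy Hamiltonian chain**
>
> **Input:** state $\theta$ and reading rate $\Lambda(\theta,v)$.
>
> 1. Draw $v\sim\mathcal N(0,I)$ and $T\sim\mathrm{Exp}(1)$.
> 2. Follow $\dot\theta=v$, $\dot v=-\nabla V(\theta)$ for time $T$, with events occurring at rate $\Lambda(\theta,v)$.
> 3. At each event, read a uniformly chosen record $i$. Replace $v$ by $R_iv$ with probability $\min\{1,n\lambda_i/\Lambda\}$.
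>
> **Output:** the position at time $T$.

We use two reading rates. The constant rate $\Lambda\equiv m$ gives an expected subsample size of $m$. The rate

$$\Lambda_{\rm ex}(\theta,v)=n\kappa(\kappa\tau)^p|\theta|^k|v| \tag{6}$$

dominates every $n\lambda_i$, so record $i$ then causes reflections at exactly the rate $\lambda_i$. Let $P$ be the kernel obtained with $\Lambda_{\rm ex}$. The next lemma shows that a bounded number of its iterations yields one effective sample, whatever $n$ and $d$ are.

**Lemma 1.** *Under Assumptions 1–4, the kernel $P$ preserves $\pi$. There is $\gamma>0$, depending only on $\kappa$, such that*

$$\langle f,(I-P)f\rangle_\pi\ge\gamma\operatorname{Var}_\pi(f)\qquad\text{for all }f\in L^2(\pi).$$

*In stationarity, $\mathbb E(\hat\pi_f-\pi_f)^2\le9\operatorname{Var}_\pi(f)/(\gamma^2K)$.*

**Theorem 2.** *Let Assumptions 1–4 hold, and let $n\ge2d$, $E\ge1$ and $\|f\|_\infty\le1$. The following statements hold with constants depending only on $\kappa$.*

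*(a) Let $n\tau^p\le m\le n/2$. Algorithm 1 with $\Lambda\equiv m$, started from $\pi$ and run for $K=\lfloor nE/(2m)\rfloor$ iterations, satisfies*

$$\mathbb E(\hat\pi_f-\pi_f)^2\le\frac{Cm}{nE}+CnE\exp\Big\{-c\,\frac nd\Big(\frac mn\Big)^{1/p}\Big\}. \tag{7}$$

*(b) With $\Lambda=\Lambda_{\rm ex}$, the expected number of reads per stationary iteration is at most $Cn(d^2/n)^p$.*

*(c) For every $\delta\in[0,1]$, we have $\mathrm{MSE}^\star(\delta)\le C\,\mathcal R(\delta)$.*

**Remark 1.** *The second term of (7) is negligible once $m$ is a sufficiently large multiple of*

$$n\Big(\frac{d\log(nE)}n\Big)^{(k+1)/2}.$$

*This subsample size grows polylogarithmically in $E$, in contrast to the $E^{1/2}$ law of [11]. The expansion point stays fixed.*

## 3. Asymptotic Comparison of Approximate and Exact Samplers

### 3.1. A Lower Bound at Every Bias Level

**Theorem 3.** *Under the conditions of Theorem 1, we have $\mathrm{MSE}^\star(\delta)\ge c\,\mathcal R(\delta)$ for every $\delta\in[0,1]$. This remains true if $\mathcal D_k$ is restricted to convex losses and $U_0(\theta)=|\theta|^2/2$. For $k=1$, it may be restricted further to logistic regression, or to linear regression, with this prior.*

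The mechanism is as follows. In a tail of probability $e^{-L}$, the coordinate of $\theta$ along $a_i$ has size $\sqrt L$. There, record $i$ can change the posterior density by a relative amount $(\tau L)^p$ without changing the control variates. A chain that has moved to an unrelated position can reproduce this change only by reading the record with comparable probability. The proof turns this into a bound on correlations at every short lag, and then into a bound on the MSE.

**Corollary 1.** *Under the conditions of Theorem 1, there are three regimes.*

- ***Exact or exponentially accurate chains.*** *If $0\le\delta\le e^{-d}$, then*
$$\mathrm{MSE}^\star(\delta)\asymp E^{-1}\min\{1,d^2/n\}^p.$$
*For $d\ge\sqrt n$, an effective sample therefore costs on the order of $n$ reads.*

- ***Intermediate bias.*** *If $e^{-d}\le\delta\le d^{-A}$, then*
$$\mathrm{MSE}^\star(\delta)\asymp E^{-1}\min\{1,d\log(1/\delta)/n\}^p.$$

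- ***Polynomially small or unrestricted bias.*** *If $d^{-A}\le\delta\le1$, then*
$$\mathrm{MSE}^\star(\delta)\asymp E^{-1}\min\{1,d\log d/n\}^p.$$
*Within this range, allowing more bias improves the error by at most a constant factor.*

The corollary follows by substitution in (3). Table 1 lists the costs for $n\ge d^2$.

**Table 1.** Order of the minimax number of reads per effective sample, under (4) and $n\ge d^2$.

| Control variate | Exact chains | Bias $d^{-A}$ or unrestricted | Ratio |
|---|---|---|---|
| First order | $d^2$ | $d\log d$ | $d/\log d$ |
| Second order | $d^3/\sqrt n$ | $(d\log d)^{3/2}/\sqrt n$ | $(d/\log d)^{3/2}$ |

For example, take $n=d^2$ and $k=2$. Exact chains need on the order of $n$ reads per effective sample in the worst case. A bias of $n^{-100}$ lowers this to order $n^{1/4}(\log n)^{3/2}$.

### 3.2. Extension to Samplers with Memory

Some methods keep data-dependent auxiliary variables [4] or adapt as they run. A sampler with unlimited memory could store the whole data set after one epoch. For such methods, we therefore count evaluations of likelihood terms instead of reads.

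Fix $\rho\ge8$. A *black-box sampler* receives $V$ and one exact draw from $\pi$. It has unlimited memory and makes adaptive queries $(i,x)$. Each query returns the value and all derivatives of $\theta\mapsto\phi_i(a_i\cdot\theta)$ at $x$. The output is a random probability measure $\hat\nu$, such as a weighted sample, and $\pi_f$ is estimated by $\hat\nu(f)$. On every member of $\mathcal D_k$, we require that:

1. the expected number of queries is at most $nE$;
2. $\|\mathbb E\hat\nu-\pi\|_{\rm TV}\le\delta$;
3. with probability at least $0.9$, all query points satisfy $|x|\le\rho\sqrt d$.

The third condition keeps the evaluations within a fixed multiple of the posterior radius.

**Theorem 4.** *Fix $k\in\{1,2\}$, $\kappa\ge\kappa_0$, $A\ge1$ and $\rho\ge8$. There are $c,C,d_0>0$ with the following property. Suppose that (4) holds and $0\le\delta\le d^{-C}$. If $k=2$, suppose also that $n\le dL^3$. Then every black-box sampler satisfies*

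$$\sup_{\mathcal D_k}\ \sup_{\|f\|_\infty\le1}\mathbb E\big[(\hat\nu(f)-\pi_f)^2\big]\ge c\,\mathcal R(\delta).$$

**Remark 2.** *This bound is attained when $dL/n$ is below a small constant and $\rho$ is large in terms of $\kappa$. Run Algorithm 1 from the supplied draw, with the rates used in the proof of Theorem 2(c) and half as many iterations. Each read requires two queries, one at $\theta$ and one at $0$. The third condition holds because $\pi(|\theta|>\rho\sqrt d)$ is exponentially small in $d$, while the run length is polynomial. Thus, in this range, memory improves the error by at most a constant factor.*

## 4. Conclusions and Future Work

For the class $\mathcal D_k$ in the regime (4), we have determined the minimax MSE of subsampling Markov chains at every bias level. The error is $o(1/E)$ for exact chains precisely when $d^2=o(n)$. For chains with polynomially small bias, it is $o(1/E)$ precisely when $d\log d=o(n)$. Approximate subsampling therefore has a worst-case advantage over every exact subsampling chain, and a very small bias secures all of it up to a constant.

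The results are worst-case statements and count data access after preprocessing. For $k=2$, the hard instances use a smooth convex loss that is flat near the origin; we do not prove the same lower bound for the logistic loss. Theorem 4 does not cover estimators with signed weights, or the case $k=2$ with $n>dL^3$. These cases, and control variates other than Taylor polynomials, are natural subjects for further work.

## Appendix A. Proofs of Main Results

We first recall two standard results and prove the upper bounds. We then give two lemmas and a construction shared by the lower bounds, followed by the proofs of Theorems 3 and 4. Constants $c,C$ may change from line to line. In the lower bounds, $o(1)$ refers to $d\to\infty$, uniformly under (4).

**Proposition A1** ([23])**.** *Let $\pi\propto e^{-U}$, with $U$ smooth and $\nabla^2U\succeq\kappa^{-1}I$. Put $\mathcal A=-\Delta+\nabla U\cdot\nabla$.*

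*(i) The inequality $\operatorname{Ent}_\pi(g^2)\le2\kappa\,\pi(|\nabla g|^2)$ holds. Every $1$-Lipschitz $g$ satisfies $\pi(e^{t(g-\pi g)})\le e^{\kappa t^2/2}$ for all real $t$.*

*(ii) For $\psi\in C_c^\infty$, we have $\pi((\mathcal A\psi)^2)=\pi(\|\nabla^2\psi\|_F^2)+\pi(\nabla\psi^\top\nabla^2U\,\nabla\psi)$.*

*(iii) The operator $\mathcal A$ is essentially self-adjoint on $C_c^\infty$. Hence $\mathcal AC_c^\infty$ is dense among the mean-zero functions in $L^2(\pi)$.*

Let $\sigma$ be the uniform law on the unit sphere. Write $\bar\theta=\theta/|\theta|$, with an arbitrary fixed unit vector at $\theta=0$, and $\cos(\theta,\theta')=\bar\theta\cdot\bar\theta'$. Define

$$\mathrm{Cap}_t(\theta)=\{u:\ |u|=1,\ u\cdot\bar\theta\ge t/\sqrt d\},\qquad q(t)=\sigma(\mathrm{Cap}_t(\theta)).$$

**Proposition A2** ([24,25])**.** *For all $t\ge0$, we have $q(t)\le e^{-t^2/2}$. For $2\le t\le\sqrt d/2$, we have*

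$$q(t)\ge\frac1{6t}\Big(1-\frac{t^2}d\Big)^{(d-1)/2}\ge e^{-2t^2}.$$

### Appendix A.1. Upper Bounds

Records with $a_i=0$ cause no reflections. For the others, put $Y_i=\bar a_i\cdot\theta$ and $z_i=\bar a_i\cdot v$. Assumption 4 and Proposition A1(i) give

$$\pi(e^{cY_i^2})\le C,\qquad \pi(|\theta|^2)\le2\kappa d. \tag{A1}$$

**Proof of Lemma 1.** Let $Z_t=(\theta_t,v_t)$ follow the flow of $V$, with reflection $R_i$ at rate $\lambda_i$.

*Step 1: Invariance.* The force $\nabla V$ is Lipschitz, and reflections preserve $|v|$. Thus, given $Z_0$, the path and its rates are bounded on bounded time intervals, and there is no explosion.

A path on $[0,t]$ with reflections $(t_l,i_l)$ has density

$$\prod_l\lambda_{i_l}(Z_{t_l-})\exp\Big(-\int_0^t\sum_i\lambda_i(Z_s)\,ds\Big).$$

For fixed reflection data, the map $Z_0\mapsto Z_t$ is a volume-preserving bijection. Reversing time and negating the velocity gives another path of the process. The two paths have the same rates at their jumps, since $\lambda_i(\theta,-R_iv)=\lambda_i(\theta,v)$.

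The energy $H=U+|v|^2/2$ is unchanged by reflections. Between them,

$$\frac{dH}{ds}=v\cdot\nabla(U-V)=\sum_i\lambda_i(\theta,v)-\sum_i\lambda_i(\theta,-v).$$

Therefore, $e^{-H(Z_0)}$ times the forward density equals $e^{-H(Z_t)}$ times the reversed density. Integrating over the reflection data shows that $\Pi=\pi\otimes\mathcal N(0,I)$ is invariant. Hence $P$ preserves $\pi$.

*Step 2: A test function.* Fix $\psi\in C_c^\infty$ and let $w=v\cdot\nabla\psi(\theta)$. The generator $\mathcal L$ of $Z$ gives

$$\mathcal Lw=v^\top\nabla^2\psi\,v-\nabla V\cdot\nabla\psi-2\sum_i(r_iz_i)_+z_i\,(a_i\cdot\nabla\psi).$$

Since $\mathbb E_v[(r_iz_i)_+z_i]=r_i/2$, we have $\mathbb E_v\mathcal Lw=-\mathcal A\psi$. Moreover,

$$\nabla_v\mathcal Lw=2\nabla^2\psi\,v-4\sum_i(r_iz_i)_+(\bar a_i\cdot\nabla\psi)\,a_i .$$

Assumption 1 gives $|\sum_ic_ia_i|^2\le\kappa\sum_ic_i^2$ for all real $c_i$. By the Gaussian Poincaré inequality and the second bound in (5),

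$$\operatorname{Var}_v(\mathcal Lw)\le C\|\nabla^2\psi\|_F^2+C\sum_iY_i^2(a_i\cdot\nabla\psi)^2. \tag{A2}$$

The entropy inequality, Proposition A1(i) and (A1) yield

$$c\,\pi(Y_i^2g^2)\le\operatorname{Ent}_\pi(g^2)+\pi(g^2)\log\pi(e^{cY_i^2})\le C\pi(g^2+|\nabla g|^2).$$

Apply this with $g=a_i\cdot\nabla\psi$ and sum over $i$. By Assumption 1, the integral of the last term in (A2) is at most $C\pi(|\nabla\psi|^2+\|\nabla^2\psi\|_F^2)$. Proposition A1(ii) now gives

$$\|w-\mathcal Lw\|_{L^2(\Pi)}\le C\|\mathcal A\psi\|_{L^2(\pi)}. \tag{A3}$$

*Step 3: Coercivity.* Let $Z_0\sim\Pi$, and let $f$ be bounded with $\pi_f=0$. Dynkin's formula applies to $w$, because all its terms are integrable in stationarity. Since $T\sim\mathrm{Exp}(1)$ is independent of the process,

$$\mathbb E\big[f(\theta_0)(w-\mathcal Lw)(Z_T)\big]=\mathbb E[f(\theta_0)w(Z_0)]=0.$$

Stationarity also gives $\mathbb E[f(\theta_T)(w-\mathcal Lw)(Z_T)]=\langle f,\mathcal A\psi\rangle_\pi$. Subtract these identities and use (A3):

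$$\langle f,\mathcal A\psi\rangle_\pi\le C\big(\mathbb E[(f(\theta_T)-f(\theta_0))^2]\big)^{1/2}\|\mathcal A\psi\|=C\sqrt{2\langle f,(I-P)f\rangle_\pi}\,\|\mathcal A\psi\|.$$

By Proposition A1(iii), we may let $\mathcal A\psi\to f$. This proves the first inequality of the lemma for bounded $f$, and density extends it to $L^2(\pi)$.

*Step 4: Averages.* By coercivity, $I-P$ is invertible on mean-zero functions. Write $f-\pi_f=(I-P)g$, where $\|g\|\le\gamma^{-1}\|f-\pi_f\|$. Then

$$\sum_{t=1}^K\big(f(\theta^{(t)})-\pi_f\big)=\sum_{t=1}^K\big(g(\theta^{(t)})-Pg(\theta^{(t-1)})\big)+Pg(\theta^{(0)})-Pg(\theta^{(K)}).$$

The sum on the right is a martingale. The $L^2$ norm of the right side is therefore at most $(\sqrt K+2)\|g\|\le3\sqrt K\|g\|$. □

**Proof of Theorem 2.** (a) Write $m=n(\tau x)^p$, where $x\ge1$. With $\Lambda\equiv m$, record $i$ causes reflections at rate $\min\{\lambda_i,m/n\}$. By (5), we have $\lambda_i\le C\tau^p(Y_i^2+z_i^2)^p$. By (A1), the variable $Y_i^2+z_i^2$ has exponential tails under $\Pi$. Hence

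$$\Delta_m:=\sum_i\mathbb E_\Pi(\lambda_i-m/n)_+\le Cn\tau^pe^{-cx}. \tag{A4}$$

Couple the chain with the stationary chain of kernel $P$ until the first omitted reflection. They separate within $K$ iterations with probability at most $K\Delta_m\le CnEe^{-cx}$. The squared error never exceeds $4$, so Lemma 1 proves (7).

(b) The expected number of reads is $\mathbb E_\Pi\Lambda_{\rm ex}$. By (A1), this is at most $Cn\tau^pd^p$.

(c) We compare three chains.

The first reads all records and draws from $\pi$ at each iteration. It is exact and has MSE at most $1/\lfloor E\rfloor\le2/E$.

The second has kernel $P$. When the bound in (b) is at most $n/2$, Lemma 1 gives an admissible chain with MSE at most $C(d^2/n)^p/E$.

For the third, let $\delta>0$ and $\xi=(nE)^{-4}$. Take $x=C\log(nE/\delta)$, with $C$ so large that $\Delta_m\le\delta\xi^2$, and suppose that $m\le n/2$. At each iteration, use the first chain with probability $\xi$, and otherwise use the kernel $P_m$ of part (a). This rare restart serves only to provide an invariant law, namely

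$$\hat\pi=\sum_{j\ge0}\xi(1-\xi)^j\,\pi P_m^j .$$

Since $\|\pi P_m^j-\pi\|_{\rm TV}\le j\Delta_m$, the bias is at most $\Delta_m/\xi\le\delta\xi$. An iteration reads at most $m+n\xi\le2m$ records on average, so $K=\lfloor nE/(2m)\rfloor$ is admissible. The run can be coupled with the stationary chain of kernel $P$ except with probability

$$\xi+K\xi+K\Delta_m\le3K\xi\le3/K,$$

where we used $K\le n^{3/2}E$. Its MSE is thus at most $C/K\le C(\tau\log(nE/\delta))^p/E$.

If the cheaper of the last two chains costs more than $n/2$ per iteration, then $\mathcal R(\delta)\ge c/E$, and the first chain suffices. □

### Appendix A.2. Preliminaries for the Lower Bounds

**Lemma A1.** *Let $2\le t\le\sqrt d/2$, and let $u$ be uniform on $\mathrm{Cap}_t(\theta)$.*

*(i) For every $x$, we have $\mathbb E(u\cdot x)^2\le C\big(t^2\cos^2(x,\theta)+1\big)|x|^2/d$.*

*(ii) If $|x|\le\rho\sqrt d$ and $|\cos(x,\theta)|\le1/(96\rho)$, then $\mathbb P(|u\cdot x|>t/16)\le3e^{-ct^2}$, where $c$ depends only on $\rho$.*

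**Proof of Lemma A1.** Write $u=\zeta\bar\theta+\sqrt{1-\zeta^2}\,u'$. Here $u'$ is uniform on the unit sphere of $\bar\theta^\perp$ and independent of $\zeta$. Proposition A2 gives

$$\mathbb P(\sqrt d\,\zeta>yt)\le e^{(2-y^2/2)t^2}.$$

Hence $\mathbb E\zeta^2\le Ct^2/d$. Together with $\mathbb E(u'\cdot x)^2\le|x|^2/(d-1)$, this proves (i).

For (ii), we have $\sqrt d\,\zeta\le3t$ except with probability $e^{-t^2}$. In that case, $\zeta|\bar\theta\cdot x|\le t/32$. Proposition A2 in dimension $d-1$ gives $\mathbb P(|u'\cdot x|>t/32)\le2e^{-ct^2}$. □

The next lemma converts correlations within a sample into estimation error. Its kernel is nonnegative, so correlations at different lags cannot cancel. This is why reversibility is not needed.

**Lemma A2.** *Let $\pi\propto e^{-U}$, with $U$ smooth, even and $I\preceq\nabla^2U\preceq41I$. For every random probability measure $\hat\nu$ and every even integer $r\ge2$,*

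$$\sup_{\|f\|_\infty\le1}\mathbb E(\hat\nu(f)-\pi_f)^2\ge\frac14\,\mathbb E\iint\cos^r(\theta,\theta')\,d\hat\nu\,d\hat\nu-C_rd^{-r/2}.$$

**Proof of Lemma A2.** Let $G$ be an independent standard Gaussian tensor, and take $f(\theta)=\operatorname{sign}\langle G,\bar\theta^{\otimes r}\rangle$. By the arcsine formula for the signs of two Gaussian variables,

$$\tfrac12\cos^r(\theta,\theta')\le\mathbb E_G[f(\theta)f(\theta')]\le\cos^r(\theta,\theta').$$

Average the inequality $(\hat\nu(f)-\pi_f)^2\ge\hat\nu(f)^2/2-\pi_f^2$ over $G$ and $\hat\nu$. It remains to bound $\iint\cos^r\,d\pi\,d\pi$.

The density of $\pi$ is at most $41^{d/2}$ times the standard Gaussian density. Thus $\pi(|\theta|\le c\sqrt d)\le e^{-d}$ for a small absolute $c$. For each unit vector $x$, the variable $x\cdot\theta$ is centred and sub-Gaussian by Proposition A1(i). Hence $\int\cos^r(x,\theta)\,d\pi\le C_rd^{-r/2}$. □

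We always take $r$ to be a fixed even integer larger than $5A$. Since $\mathcal R(\delta)\ge d^{-5A/2}$ under (4), the last term in Lemma A2 is then $o(\mathcal R(\delta))$.

**The hard records.** Given $s\ge2$, put

$$\alpha=\min\{1,\tau s^2\},\qquad\varepsilon=\alpha^p .$$

Fix a smooth, even, convex function $b$ that vanishes on $[-1/16,1/16]$ and has $b''\le1$, $|b'''|\le1$ and $b(1/8)>0$. The record with direction $u$ is

$$a=\frac{\sqrt\alpha}{s}\,u,\qquad\phi(z)=\varepsilon\,b(z/\sqrt\alpha),\qquad\text{so that}\quad\phi(a\cdot\theta)=\varepsilon\,b(u\cdot\theta/s). \tag{A5}$$

It has $|a|^2\le\tau$, satisfies Assumption 2, and contributes nothing to $V$.

The proof of Theorem 3 uses an even number of records per direction. It needs only the following properties of $b$, for an absolute constant $c_0\in(0,1)$:

$$b\text{ is even and convex},\qquad b(0)=0,\qquad b''\le1,\qquad b(1/8)\ge c_0. \tag{A6}$$

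For $k=1$, we have $\varepsilon=\alpha$, and two other choices satisfy (A6) with the same $a$.

- Linear regression with response zero has $\phi(z)=z^2/2$. This gives $b(x)=x^2/2$.
- Two logistic records with opposite labels have total loss $2\log\cosh(z/2)+2\log2$. This gives $b(x)=\varepsilon^{-1}\log\cosh(\sqrt\varepsilon\,x/2)$ per record, up to an additive constant.

In both cases, the first-order surrogate does not depend on $u$.

Throughout, we take $U_0=|\theta|^2/2$, give unused records the covariate $a=0$, and write

$$\mathcal S=\{\theta:\ \sqrt d/8\le|\theta|\le8\sqrt d\}.$$

### Appendix A.3. The Lower Bound for Markov Chains

**Proof of Theorem 3.** Fix an admissible chain. Let $\mathcal M$ be its worst-case MSE and $\delta_0\le\delta$ its worst-case bias. Taking indicator functions in (2) shows that $\delta_0^2\le\mathcal M$.

*Step 1: Parameters.* Let $s^2=L/(16A)$. For large $d$, we have $L\ge\log n$, so $s\to\infty$. Also $s\le\sqrt d/4$ and $\varepsilon/E\asymp\mathcal R(\delta)$. Put

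$$g=2\big\lfloor\min\{n/(2d),\,1/\varepsilon\}\big\rfloor,\qquad M=\lfloor n/g\rfloor,\qquad\eta=g\varepsilon .$$

Then $\min\{\varepsilon/(2\tau),1\}\le\eta\le2$. Using $1\le p\le3/2$, we obtain

$$d\le M\le n,\qquad \frac{n\varepsilon}2\le\eta M\le n\varepsilon\le ds^2,\qquad\eta^2\ge\frac\varepsilon4,\qquad\eta\ge\frac1{2\sqrt n}. \tag{A7}$$

For unit vectors $\mathbf u=(u_1,\dots,u_M)$, form a data set with $M$ groups of $g$ records, where group $j$ has direction $u_j$. Up to a constant, its potential is

$$U_{\mathbf u}(\theta)=\frac{|\theta|^2}2+\eta\sum_{j=1}^Mb(u_j\cdot\theta/s).$$

The information that the chain receives without reading does not depend on $\mathbf u$.

Call $\mathbf u$ *good* if $\sum_ju_ju_j^\top\preceq(40M/d)I$. In that case, $\sum_ia_ia_i^\top\preceq40I$ and $I\preceq\nabla^2U_{\mathbf u}\preceq41I$. The posterior mean is zero by symmetry. Thus good data sets belong to $\mathcal D_k$ if $\kappa_0\ge40$.

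*Step 2: The planted law.* Draw $(\mathbf u,\theta)$ from the law proportional to

$$e^{-U_{\mathbf u}(\theta)}\,d\theta\prod_j\sigma(du_j).$$

Given $\mathbf u$, the vector $\theta$ has the posterior law $\pi_{\mathbf u}$. Given $\theta$, the directions are independent, each with density $e^{-\eta b(u\cdot\theta/s)}/Z(\theta)$ relative to $\sigma$. Jensen's inequality and $b(x)\le x^2/2$ give

$$\exp\{-\eta|\theta|^2/(2ds^2)\}\le Z(\theta)\le1. \tag{A8}$$

The marginal density of $\theta$ is proportional to $e^{-|\theta|^2/2}Z(\theta)^M$. By (A7) and (A8), it is at most $2^{d/2}$ times the standard Gaussian density. Chi-squared tail bounds then give $\mathbb P(\theta\notin\mathcal S)\le2e^{-d}$.

For $\theta\in\mathcal S$, the conditional density of $u_j$ is at most $2$. Hence, for each unit vector $x$,

$$\mathbb E\big[e^{d(u_j\cdot x)^2/4}\mid\theta\big]\le2\sqrt2<4,\qquad\mathbb P\Big(\sum_j(u_j\cdot x)^2>\frac{20M}d\ \Big|\ \theta\Big)\le4^Me^{-5M}.$$

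A union bound over a $1/4$-net of size at most $9^d$ shows that $\mathbb P(\mathbf u\text{ is not good})\le3e^{-d}$.

*Step 3: A test event.* Let $q=\min\{1/M,q(s)\}$, and choose $t\ge s$ with $q(t)=q$. Proposition A2 gives $t^2\le\max\{s^2,2\log M\}$. Therefore $t^2\le32As^2$ and, for large $d$, $t\le\sqrt d/2$.

Run the chain for $l$ iterations from $\theta$. Let $\theta'$ be the final state and $N$ the number of distinct groups read. Let $B$ be the event that no $u_j$ lies in $\mathrm{Cap}_t(\theta)$, and define $B'$ in the same way for $\theta'$.

Put $F(y)=(1-qy)^M$. Since $Mq\le1$,

$$Mq/e\le-F'(y)\le Mq\qquad(0\le y\le1). \tag{A9}$$

Suppose that $\theta\in\mathcal S$. On $\mathrm{Cap}_t(\theta)$ we have $u\cdot\theta\ge s/8$. By (A6) and (A8), the conditional probability of this cap is at most

$$q\exp\{-c_0\eta+32\eta/s^2\}\le q(1-c_0\eta/4).$$

Consequently,

$$\mathbb P(B\mid\theta)\ge F(1)+\frac{c_0}{4e}\,\eta Mq. \tag{A10}$$

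Next, condition on the transcript, which consists of $\theta$, the internal randomness and all records read. It determines $\theta'$ and $N$. The $M-N$ unread directions remain independent, with their conditional law given $\theta$. By $Z\le1$, the bound $e^{-\eta b(x)}\ge1-\eta x^2/2$ and Lemma A1(i), each of them lies in $\mathrm{Cap}_t(\theta')$ with probability at least $qy$, where

$$y=\big(1-C\eta[\cos^2(\theta,\theta')+s^{-2}]\big)_+ .$$

Bernoulli's inequality gives $(1-qy)^{M-N}\le F(y(1-N/M))$. By (A9),

$$\mathbb P(B'\mid\text{transcript})\le F(1)+Mq\Big(C\eta[\cos^2(\theta,\theta')+s^{-2}]+\frac NM\Big). \tag{A11}$$

*Step 4: Comparison with the bias.* For good $\mathbf u$, the conditional law of $\theta$ is within $\delta_0$ of the invariant law $\hat\pi$. The same is then true of $\theta'$. Therefore,

$$\mathbb P(B)-\mathbb P(B')\le2\delta_0+3e^{-d},\qquad\mathbb E\frac NM\le\frac{l\,nE}{KM}+\delta_0+3e^{-d}. \tag{A12}$$

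The second bound uses $N/M\le1$ and the fact that a stationary iteration reads at most $nE/K$ records on average.

By (A7) and Proposition A2,

$$\eta Mq\ge\frac{e^{-L/8}}{2\sqrt n}. \tag{A13}$$

In particular, $e^{-d}=o(\eta Mq)$. Combining (A10)–(A12) and dividing by $\eta Mq$, we obtain

$$\frac{c_0}{4e}\le C\,\mathbb E\cos^2(\theta,\theta')+\frac{l\,nE}{K\eta M}+\frac{3\delta_0}{\eta Mq}+o(1). \tag{A14}$$

Let $c_1>0$ be a small constant. We claim that either $\mathcal M\ge c_1^2\varepsilon/4$, which proves the theorem, or

$$\delta_0\le c_1\eta Mq. \tag{A15}$$

If $\delta\ge(nE)^{-3}$, then $L\le8A\log d$, so $q(s)\ge e^{-2s^2}\ge1/d$ and $Mq=1$. In this case, $\mathcal M<c_1^2\varepsilon/4$ and (A7) give $\delta_0\le\sqrt{\mathcal M}\le c_1\eta$.

If $0<\delta<(nE)^{-3}$, then (A13) gives $\eta Mq\ge\delta^{1/3}/2$. Hence $\delta_0/(\eta Mq)\le2\delta^{2/3}=o(1)$. The case $\delta=0$ is immediate. This proves the claim.

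*Step 5: From correlation to error.* Assume (A15), and put $l_0=c_1K\eta M/(nE)$. For small $c_1$, inequality (A14) gives

$$\mathbb E\cos^2(\theta,\theta')\ge c_2\qquad\text{for all integers }0\le l\le l_0,$$

where $c_2>0$ does not depend on $c_1$. Restricting to good $\mathbf u$ and starting from $\hat\pi$ changes this expectation by at most $\delta_0+3e^{-d}\le2c_1+o(1)$. After decreasing $c_1$, Jensen's inequality shows that the stationary chain satisfies

$$\mathbb E\big[\mathbf 1_{\rm good}\cos^r(\theta^{(0)},\theta^{(l)})\big]\ge(c_2/2)^{r/2}\qquad(0\le l\le l_0).$$

Since $l_0\le K/2$, at least $Kl_0/2$ pairs of times in $\{1,\dots,K\}$ are at most $l_0$ apart. All other pairs contribute nonnegative terms. The empirical measure $\hat\nu$ of the run therefore satisfies

$$\mathbb E\Big[\mathbf 1_{\rm good}\iint\cos^r\,d\hat\nu\,d\hat\nu\Big]\ge\frac{c\,l_0}K\ge\frac{c\,\varepsilon}E .$$

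The same lower bound holds for at least one good $\mathbf u$. Applying Lemma A2 to that data set gives $\mathcal M\ge c\,\mathcal R(\delta)$. □

### Appendix A.4. The Lower Bound for Samplers with Memory

**Proof of Theorem 4.** *Step 1: The data sets.* Take $s^2=L/16$, so that $\varepsilon/E\asymp\mathcal R(\delta)$, and use the records (A5). Put

$$g=\lceil1/(c_0\varepsilon)\rceil,\qquad M=\lfloor n/g\rfloor,\qquad q=q(s).$$

A group of $g$ identical records has

$$g|a|^2\le\frac{2\alpha^{1-p}}{c_0s^2}.$$

For $k=1$, this is bounded by an absolute constant. For $k=2$, the same holds because $n\le dL^3$ implies $\alpha^{-1/2}s^{-2}\le64$. We take $\kappa_0$ larger than these constants. Either $\varepsilon=1$ and $g$ is bounded, or $|a|^2=\tau$ and $g\le\kappa_0n/d$. Thus, for large $d$, we have $g\le n$ and $M\ge cn\varepsilon$.

In the *null* data set, all records are zero and the posterior is $\mathcal N(0,I)$. Fix $M$ disjoint groups of $g$ indices. The *alternative* $(J,u)$ replaces the records in group $J$ by records with direction $u$. All these data sets lie in $\mathcal D_k$ and have the same surrogate $V$.

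Relative to $\mathcal N(0,I)$, the alternative posterior $\pi_u$ has density $e^{-g\varepsilon b(u\cdot\theta/s)}/Z$, where $1-o(1)\le Z\le1$. Define

$$H_u=\{\theta\in\mathcal S:\ u\in\mathrm{Cap}_s(\theta)\}.$$

This set has Gaussian measure at most $q$, and $g\varepsilon b(u\cdot\theta/s)\ge1$ on it. Hence $\pi_u(H_u)\le q/(eZ)$.

If the constant $C$ in the theorem is large, then $\delta\le1/(nE)$. Thus $q\ge e^{-L/8}\ge\delta^{1/4}$ and $\delta=o(q)$. The bias requirement gives

$$\mathbb E_{J,u}\,\hat\nu(H_u)\le0.4\,q. \tag{A16}$$

*Step 2: Much of the output must be near queries.* Consider a run on the null data set. Let $x_0$ be the supplied draw and $x_1,\dots,x_Q$ the query points. Let $\mathcal N_{J,u}$ be the event that $|u\cdot x|\le s/16$ for $x=x_0$ and for every query addressed to group $J$.

On this event, the alternative gives the same answers as the null. Its density at $x_0$ is also at least the null density. Hence (A16) implies

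$$\mathbb E_0\big[\hat\nu(H_u)\mathbf 1_{\mathcal N_{J,u}}\big]\le0.4\,q.$$

Average over uniform $J$ and $u$, and divide by $q$:

$$\mathbb E_0\int_{\mathcal S}\mathbb P\big(\mathcal N_{J,u}\mid\text{run},\ u\in\mathrm{Cap}_s(\theta)\big)\,\hat\nu(d\theta)\le0.4. \tag{A17}$$

Put $\omega=1/(96\rho)$, and call $x$ *aligned* with $\theta$ if $|\cos(x,\theta)|>\omega$. Let $W$ be the set of points that are aligned with $x_0$ or with at least $M/10$ queries. Let $\Omega$ be the event that $Q\le10nE$ and $|x_j|\le\rho\sqrt d$ for all $0\le j\le Q$. Then $\mathbb P_0(\Omega)\ge0.8-o(1)$.

Suppose that $\Omega$ holds and $\theta\notin W$. The probability that an aligned query is addressed to group $J$ is at most $1/10$. By Lemma A1(ii), the points that are not aligned with $\theta$ violate $\mathcal N_{J,u}$ with probability at most $3(Q+1)e^{-cs^2}$. This is $o(1)$ if $C$ is large, because $L\ge C\log d$.

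The integrand in (A17) is therefore at least $0.8$ on $\Omega$ for $\theta\notin W$. It follows that $\mathbb E_0[\mathbf 1_\Omega\,\hat\nu(\mathcal S\setminus W)]\le0.5$. The bias requirement also gives $\mathbb E_0\hat\nu(\mathcal S)=1-o(1)$. Thus

$$\mathbb E_0[\mathbf 1_\Omega\,\hat\nu(W)]\ge1/4. \tag{A18}$$

*Step 3: The set $W$ has a small cover.* Choose a maximal family $w_1,\dots,w_D\in W$ with $|\cos(w_i,w_j)|\le\omega^2/2$ for $i\ne j$. If a point is aligned with $h\ge1$ members of this family, then a suitable choice of signs gives

$$h\omega<\Big|\sum\pm\bar w_i\Big|\le\big(h+h^2\omega^2/2\big)^{1/2},$$

where the sum runs over those members. Hence $h<2/\omega^2$. Counting aligned pairs shows that, on $\Omega$,

$$D\le\frac2{\omega^2}\Big(1+\frac{10Q}M\Big)\le\frac{CnE}M\le\frac{CE}\varepsilon .$$

By maximality, $W$ can be partitioned into sets $W_1,\dots,W_D$ with $|\cos(\theta,w_i)|>\omega^2/2$ on $W_i$. Since $r$ is even, the Cauchy–Schwarz inequality gives

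$$\iint\cos^r\,d\hat\nu\,d\hat\nu\ge\sum_i\Big|\int_{W_i}\bar\theta^{\otimes r}\,d\hat\nu\Big|^2\ge\sum_i\Big(\int_{W_i}\cos^r(\theta,w_i)\,d\hat\nu\Big)^2\ge c\sum_i\hat\nu(W_i)^2 .$$

On $\Omega$, the right side is at least $c\,\varepsilon\,\hat\nu(W)^2/E$. By (A18) and Jensen's inequality, its expectation is at least $c\varepsilon/E$. Lemma A2, applied to the null data set, completes the proof. □
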